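# How Fast Must Dynamic Bounds Close? The Excess Risk of AdaBound

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBound clips the learning rates of Adam to a shrinking interval, so that the method turns into SGD and, it is hoped, generalizes like SGD. We determine its worst-case excess risk on smooth convex learning problems with $n$ examples and batches of size $b$. Above the statistical limit, the risk is governed by the squared width of the interval after about $\log n$ epochs. For the published bound functions and $b\ge n^{3/4+\varepsilon}$ it is $\Theta\big((b/(n\log n))^2\big)$, even with the best possible early stopping and averaging, while SGD attains $O(n^{-1/2})$. The threshold exponent $3/4$ is sharp. With full batches, AdaBound needs $\exp(\Theta(\epsilon^{-1/2}))$ examples to guarantee excess risk $\epsilon$. Faster bounds restore a polynomial sample complexity if and only if they close exponentially, so a hard switch to SGD can be exponentially better than a gradual transition. The loss comes from the clipping operation: a variant that blends between the same two bounds attains the rate of SGD at every batch size.

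## 1 Introduction

Adaptive methods such as Adam (Kingma & Ba, 2015) often make faster progress than SGD on the training set and yet do worse on new data (Wilson et al., 2017). Keskar & Socher (2017) responded by switching from Adam to SGD during training. Luo et al. (2019) attributed the gap to extreme learning rates and proposed AdaBound, which confines every learning rate to an interval $[\eta_l(t),\eta_u(t)]$ that contracts to a point. They argued that this removes the generalization gap, that a gradual transition is preferable to a hard switch, and that the speed of the transition matters little.

The theory offered for AdaBound concerns regret. Savarese (2019) found an error in the original analysis and proved an $O(\sqrt T)$ regret bound that covers the published bound functions. However, regret controls the population risk only while every example is fresh. For repeated passes over the data, SGD is known to generalize on smooth convex losses because it is stable (Hardt et al., 2016), also with momentum (Lei et al., 2026). The stability bound of Nguyen et al. (2022) for Adam grows exponentially with the number of steps. None of these results says whether a method that gradually becomes SGD acquires the guarantee of SGD.

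In this paper, we answer this question with matching lower and upper bounds. Write $w(t)=\eta_u(t)-\eta_l(t)$. We first construct a smooth convex problem of dimension $O(n)$ on which AdaBound nearly interpolates the sample, while every convex combination of its iterates has normalized excess risk of order at least $w(C(n/b)\log n)^2$. The overfitting takes place at a time when all learning rates are within a factor $1+o(1)$ of the SGD step size. We then prove an upper bound of the same form. Together they give the exact order of the risk for large batches, and the batch size at which AdaBound starts to fall behind SGD.

The construction also identifies the cause. Narrowing the interval makes the deviation from SGD small, but the derivative of that deviation with respect to the gradient stays of constant size. We finally show that a rule which shrinks both quantities generalizes like SGD whenever $\sum_t w(t)^2<\infty$.

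## 2 Notations and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the element-wise product, $\mathbf 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. Scalar functions act on vectors element-wise. We set $\mathrm{Clip}(a,l,u)=\max\{l,\min\{a,u\}\}$ and $\alpha/0=\infty$.

**Stochastic convex optimization.** A problem consists of a loss $f(x,z)$ on $\mathbb R^d$ and a distribution of examples $z$. The population risk is $F(x)=\mathbb E_zf(x,z)$. The learner receives an i.i.d. sample $S=(z_1,\dots,z_n)$, with empirical risk $F_S$. The class $\mathcal P(L,R)$ contains the problems, of any dimension, such that:

- every $f(\cdot,z)$ is convex, $L$-smooth and $LR$-Lipschitz;
- $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

The classical minimax rate in this setting is $LR^2/\sqrt n$ (Nemirovski & Yudin, 1983).

**A generic overview of bounded methods.** Algorithm 1 covers all the methods we study. It uses the constant-step form of AdaBound, as in the experiments of Luo et al. (2019), and omits bias correction, as in their analysis.

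> **Algorithm 1** Generic method with bounded learning rates
>
> **Input:** batch size $b\in[n]$, $\beta_1,\beta_2$, rules $\phi_t:[0,\infty)\to[\eta_l(t),\eta_u(t)]$
>
> Set $x_1=m_0=v_0=0$. For $t=1,2,\dots$:
> 1. Draw a uniform subset $B_t\subseteq[n]$ of size $b$, independently of everything else.
> 2. $g_t=\frac1b\sum_{i\in B_t}\nabla f(x_t,z_i)$
> 3. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
> 4. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $s_t=\sqrt{v_t}$
> 5. $x_{t+1}=x_t-\phi_t(s_t)\odot m_t$

Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and $\alpha,\alpha^*>0$. The bound $\eta_l$ is non-decreasing, $\eta_u$ is non-increasing, and
$$0\le\eta_l(t)\le\alpha^*\le\eta_u(t)\le\bar\eta:=\eta_u(1)<\infty .$$
The published bounds are
$$\eta_l(t)=\Big(1-\frac1{(1-\beta)t+1}\Big)\alpha^*,\qquad \eta_u(t)=\Big(1+\frac1{(1-\beta)t}\Big)\alpha^*, \tag{1}$$
with $\beta\in(0,1)$, so that $w(t)=\Theta(1/t)$. Our upper bounds use the step size condition
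$$\alpha^*L\le(1-\beta_1)/16. \tag{2}$$
The letters $c,C$ and the asymptotic notation hide positive constants that depend on $L$ and the hyperparameters, including the bound functions. They never depend on $n$, $b$, $d$ or $R$.

We measure a method by
$$\mathcal E(n,b)=\sup_{R>0}\ \sup_{\mathcal P(L,R)}\ \frac1{LR^2}\,\mathbb E\Big[\inf_{x\in\operatorname{conv}\{x_1,x_2,\dots\}}F(x)-F(x^*)\Big].$$
A lower bound on $\mathcal E$ applies to every stopping and averaging scheme, including one that knows $F$. Our upper bounds hold for the plain average
$$\bar x=\frac1T\sum_{t=1}^Tx_t,\qquad T=\min\{b,\lceil\sqrt n\rceil\}.$$

**Table 1:** Learning rate rules and their full-batch risk under (1) and (2).

| Method | $\phi_t(s)$ | $\mathcal E(n,n)$ |
|---|---|---|
| SGD with momentum | $\alpha^*$ | $O(n^{-1/2})$ |
| AdaBound | $\mathrm{Clip}(\alpha/s,\eta_l(t),\eta_u(t))$ | $\Theta(1/\log^2n)$ |
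| Hard switch | AdaBound up to a fixed time, then $\alpha^*$ | $O(n^{-1/2})$ |
| AdaBlend (Section 4) | $\eta_l(t)+w(t)\,\epsilon_0/(\epsilon_0+s)$ | $O(n^{-1/2})$ |

## 3 The Overfitting Caused by Clipped Learning Rates

Consider first $\beta_1=\beta_2=0$, for intuition only. When $\alpha/|g|$ lies outside the interval, a coordinate responds to a change in its gradient $g$ essentially as SGD does. Inside the interval its step has length $\alpha$, and it does not respond at all. This remains true however narrow the interval is.

Now take two runs in the plane whose positions differ by a multiple of $(1,1)$. Convexity allows their gradients to differ by a small vector that is nearly a multiple of $(1,-1)$. Under SGD one coordinate of the difference shrinks and the other grows, with no net gain. If the shrinking coordinate is inside the interval, only the growth remains. Alternating the two coordinates makes the difference grow exponentially until it is of order $w$, and by order $w$ per step after that.

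After $\tau\approx(n/b)\log n$ steps every example has been seen. A smooth loss can then write a codeword of the sample into the iterate, at a very small amplitude. The mechanism above magnifies each bit to size $w\tau$, in a problem whose coordinates have size $\tau$. The loss is arranged so that the magnified codeword is harmless on the sample and costly elsewhere. The following theorem makes this precise.

**Theorem 1.** *Fix $L>0$ and hyperparameters of AdaBound with $w(t)=O(1/t)$. There is a constant $C_0$ such that the following holds for all large $n$ and all $b\in[n]$, with $\tau=\lceil C_0(n/b)\log n\rceil$.*

*There is a problem in $\mathcal P(L,R)$ with $d=O(n)$, $R=\Theta(\tau\sqrt n)$, non-negative losses and $F(x^*)=0$ such that, for every sample and with probability at least $1-1/n$ over the batches,*
$$\inf_{x\in\operatorname{conv}\{x_1,x_2,\dots\}}F(x)\ \ge\ cLR^2\,w(2\tau)^2,\qquad \limsup_{t\to\infty}F_S(x_t)\ \le\ \frac{LR^2\,w(2\tau)^2}{n}.$$
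*In particular, $\mathcal E(n,b)\ge c\,w(2\tau)^2$.*

All proofs are in the appendix. The theorem allows an arbitrarily small $L$, so the failure is not caused by a step size that is too large.

*Remark.* The hard problem grows with $n$ while the hyperparameters stay fixed. Replacing $f(x,z)$ by $f(Rx,z)/R^2$ and $\alpha$ by $\alpha/R$ gives an equivalent problem of unit radius, with $\alpha=\Theta(1/(\tau\sqrt d))$. This is the scale at which $\tau$ steps of length $\alpha$ in each coordinate cover a unit distance. The theorem makes no claim about a single fixed problem as $n\to\infty$.

The next result shows that the squared width is the right quantity.

**Theorem 2.** *Assume (2) and $\sum_tw(t)^2<\infty$. For every problem in $\mathcal P(L,R)$ and every integer $t_0\ge1$, AdaBound satisfies*
$$\mathbb EF(\bar x)-F(x^*)\le CLR^2\left[\frac{e^{Ct_0b/n}}{T}+\Bigg(\sum_{t_0/2<t\le T}w(t)\Big(\frac1t+\frac1{\sqrt b}\Big)\Bigg)^2\right].$$

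The first term bounds the risk of a hard switch at time $t_0$. The second bounds the squared distance between that run and AdaBound. Choosing $t_0$ gives two corollaries.

**Corollary 2.1.** *Assume (2) and $w(t)=\Theta(t^{-p})$ with $p\ge1$, and fix $\varepsilon>0$. With constants that may also depend on $\varepsilon$,*
$$\mathcal E(n,b)=\begin{cases}\Theta\Big(\big(\tfrac{b}{n\log n}\big)^{2p}\Big)&\text{if } n^{1-\frac1{4p}+\varepsilon}\le b\le n,\\[6pt] O(n^{-1/2})&\text{if }\sqrt n\log^2n\le b\le n^{1-\frac1{4p}}.\end{cases}$$

For the published bounds $p=1$, and the critical batch size is $n^{3/4+o(1)}$. With full batches the risk is $\Theta(1/\log^2n)$, so the sample size needed for risk $\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$.

**Corollary 2.2.** *Assume (2) and $w(t)=O(1/t)$. Then $\mathcal E(n,n)=O(n^{-a})$ for some $a>0$ if and only if $w(t)=O(e^{-a't})$ for some $a'>0$. If $w(t)=0$ after a fixed time, then $\mathcal E(n,b)=O(n^{-1/2}+1/b)$ for every $b$.*

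Thus the speed of the transition determines the worst-case sample complexity. With full batches, no polynomial speed matches a hard switch.

## 4 Adaptive Moment Estimation with Dynamic Blending

A gradual transition can succeed if the dependence of the learning rate on the gradients fades together with the width. For any $\epsilon_0>0$, let AdaBlend be Algorithm 1 with
$$\phi_t(s)=\eta_l(t)+\big(\eta_u(t)-\eta_l(t)\big)\frac{\epsilon_0}{\epsilon_0+s}.$$
For $\eta_l=0$ and $\eta_u=\alpha/\epsilon_0$ this is Adam. For $\eta_l=\eta_u$ it is SGD with momentum. Its learning rates obey the same bounds as those of AdaBound. However, $|s\phi_t'(s)|\le w(t)$ for AdaBlend, while for AdaBound this quantity is close to $\alpha^*$ inside a narrow interval.

**Theorem 3.** *Assume (2) and $\sum_tw(t)^2<\infty$. For every problem in $\mathcal P(L,R)$ and every $b\in[n]$, AdaBlend satisfies*
$$\mathbb EF(\bar x)-F(x^*)\le CLR^2\Big(\frac1{\sqrt n}+\frac1b\Big).$$

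This is the guarantee of constant-step SGD, and it is minimax optimal for $b\ge\sqrt n$. It holds for the published bounds, and also for much slower ones such as $w(t)=t^{-0.51}$. By Theorems 1 and 3, two methods with identical bounds can have exponentially different sample complexity. The range of the learning rates therefore does not determine generalization.

We close this section by relating our arguments to earlier work. Scaling the adaptive term instead of clipping it was proposed by Zeng et al. (2021), who gave a regret bound and experiments. AdaBlend is a bounded version of their idea, and our contribution is its risk guarantee and the separation from clipping. Our upper bounds follow the stability method (Bousquet & Elisseeff, 2002; Hardt et al., 2016), in a squared form close to that of Lei & Ying (2020).

The closest precedent for Theorem 1 is Attia & Koren (2021). They proved that Nesterov's method is exponentially unstable, by building a loss along two trajectories. Boudou et al. (2026) showed that non-affine aggregation of gradients destroys non-expansiveness. These results concern stability, and instability alone does not imply a large risk. To obtain overfitting we use codewords as in Feldman (2016), and steer the iterate according to the sample, as Amir et al. (2021) and Livni (2024) do for non-smooth gradient descent. Like Livni (2024), we realize the intended runs by convex interpolation (Taylor et al., 2017).

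## 5 Future Work

Theorem 1 assumes that the bounds close at least as fast as the published ones. The exact rates for slower bounds, for AMSBound, and for steps with an additional $1/\sqrt t$ decay are not determined here. Our constants can be very large when $\beta_2$ or $\beta$ is close to $1$, and the hard problems are built for the algorithm. Whether the same amplification occurs in neural networks is an empirical question that we have not tested.

## 6 Conclusion

We have determined how the dynamic bounds of AdaBound control its worst-case excess risk on smooth convex problems. The relevant quantity is the squared width at the time when the whole sample has been seen and small differences have had time to grow. The published bounds lose the guarantee of SGD once the batch size is polynomially larger than $n^{3/4}$. A hard switch restores it, and so does blending between the same bounds.

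# Appendix

## A Auxiliary Lemmas

For a sequence of vectors $p_1,p_2,\dots$, define
$$P_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}\|p_j\|^2,\qquad Q_t=(1-\beta_2)\sum_{j\le t}\beta_2^{t-j}\|p_j\|^2,\qquad N_t=\sqrt{P_t+Q_t}.$$

**Lemma 1.** *Let $\psi:[0,\infty)\to\mathbb R$ be locally Lipschitz, with $|\psi(s)|\le\sigma$ and $|s\psi'(s)|\le\sigma$ almost everywhere. Let two gradient sequences with difference $p_t$ have moments $(m_t,s_t)$ and $(m_t',s_t')$. Then*
$$\|\psi(s_t)\odot m_t-\psi(s'_t)\odot m'_t\|\le C\sigma N_t .$$

*Proof.* Fix a coordinate and drop the indices. By Cauchy–Schwarz and $\beta_1^2<\beta_2$, we have $|m|\le Cs$. By symmetry, assume $s\le s'$. If $s>0$ then $|\psi(s')-\psi(s)|\le\sigma(s'-s)/s$, and if $s=0$ then $m=0$. In both cases,
$$|\psi(s')m'-\psi(s)m|\le\sigma|m'-m|+C\sigma|s'-s|.$$
Jensen's inequality gives $\|m_t-m_t'\|^2\le P_t$. Each coordinate of $s_t$ is a weighted Euclidean norm of past gradients, so the triangle inequality gives $\|s_t-s_t'\|^2\le Q_t$. ∎

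For AdaBound the lemma applies to $\phi_t$ and to $\phi_t-\alpha^*$, with $\sigma=\bar\eta$. For AdaBlend it applies to $\phi_t-\alpha^*$, with $\sigma=w(t)$.

**Lemma 2.** *Assume (2). Let $u_{t+1}=u_t-\alpha^*\hat m_t-e_t$, where $\hat m_t=\beta_1\hat m_{t-1}+(1-\beta_1)p_t$ and $\hat m_0=0$. Suppose that $p_t=q_t+r_t$ and that, for some $D_t,\sigma_t,a_t\ge0$,*
$$\langle q_t,u_t\rangle\ge D_t+\frac{\|q_t\|^2}{2L},\qquad\|e_t\|\le\sigma_tN_t+a_t .$$
*Then there are numbers $V_t\ge0$ with $V_1=\|u_1\|$ and $\|u_t\|\le CV_t$ such that*
$$(V_{t+1}-a_t)_+^2\le(1+C\sigma_t^2)\big(V_t^2-2\alpha^*D_t-2\alpha^*\langle r_t,u_t\rangle+C\|r_t\|^2\big). \tag{3}$$
*If $u_1=0$, then*
$$\max_{t\le T}\|u_t\|\le C\exp\Big(C\sum_{t\le T}\sigma_t^2\Big)\sum_{t\le T}\big(\|r_t\|+a_t\big). \tag{4}$$

*Proof.* Put $\hat\beta=\beta_1/(1-\beta_1)$ and $c_0=\alpha^*/(16L)$. We use the auxiliary sequence $\tilde u_t=u_t-\alpha^*\hat\beta\hat m_{t-1}$, which is standard for the heavy-ball method (Ghadimi et al., 2015). It satisfies $\tilde u_{t+1}=\tilde u_t-\alpha^*p_t-e_t$. Define
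$$V_t^2=\|\tilde u_t\|^2+2c_0\Big(\frac{P_{t-1}}{1-\beta_1}+\frac{Q_{t-1}}{1-\beta_2}\Big).$$
Since $\|\hat m_{t-1}\|^2\le P_{t-1}$, we have $\|u_t\|\le CV_t$.

Condition (2) says that $(\alpha^*)^2(1+\hat\beta)\le c_0$. Hence
$$\|\tilde u_t-\alpha^*p_t\|^2\le\|\tilde u_t\|^2-2\alpha^*\langle p_t,u_t\rangle+c_0\big(\|p_t\|^2+P_{t-1}\big).$$
From $t$ to $t+1$, the parenthesis in the definition of $V_t^2$ increases by $2\|p_t\|^2-N_{t-1}^2$. Also $N_t^2\le N_{t-1}^2+2\|p_t\|^2$. Let $\tilde V$ be the value that $V_{t+1}$ would have if $e_t$ were zero. Then
$$\tilde V^2+c_0N_t^2\le V_t^2-2\alpha^*\langle p_t,u_t\rangle+7c_0\|p_t\|^2\le V_t^2-2\alpha^*D_t-2\alpha^*\langle r_t,u_t\rangle+\frac{\alpha^*}L\|r_t\|^2 .$$
The second inequality uses $\|p_t\|^2\le2\|q_t\|^2+2\|r_t\|^2$ and the hypothesis on $q_t$. By the triangle inequality and Cauchy–Schwarz,
$$V_{t+1}-a_t\le\tilde V+\sigma_tN_t\le(1+\sigma_t^2/c_0)^{1/2}(\tilde V^2+c_0N_t^2)^{1/2}.$$
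This proves (3). It follows that $V_{t+1}\le(1+C\sigma_t^2)^{1/2}(V_t+C\|r_t\|)+a_t$, and iterating gives (4). ∎

**Lemma 3** (Taylor et al., 2017, for finite families). *Consider a non-empty family of triples $(x,g,\varphi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $\|g\|\le G$. Suppose that any two members satisfy*
$$\varphi-\varphi'-\langle g',x-x'\rangle\ge\frac{\|g-g'\|^2}{2L'}. \tag{5}$$
*Then some convex, $L'$-smooth, $G$-Lipschitz function $h$ has $h(x)=\varphi$ and $\nabla h(x)=g$ for every member.*

*Proof.* We include the argument because our family is infinite. Let
$$h_0(y)=\sup\big\{\varphi'+\langle g',y-x'\rangle+\|g'\|^2/(2L')\big\},$$
where the supremum is over the family. By (5), at $y=x-g/L'$ it is attained by $(x,g,\varphi)$. So $h_0$ is finite, convex and $G$-Lipschitz, and $g\in\partial h_0(x-g/L')$. The Moreau envelope $h(x)=\min_y\{h_0(y)+\frac{L'}2\|x-y\|^2\}$ has the required properties. ∎

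## B Proof of Theorem 1

Put $\omega=w(2\tau)$, $\theta=\alpha/\alpha^*$ and $L'=L/3$. The zero loss suffices if $\omega=0$, so we assume $0<\omega\le C/\tau$. Since $\tau\ge C_0\log n$, we have $\tau\to\infty$ as $n\to\infty$, uniformly in $b$.

We first construct the two-dimensional amplifier.

**Lemma 4.** *For $C_0$ and $n$ large enough, there are $r=\Theta(\omega\tau)$, an index $i_*\in\{1,2\}$, and two sequences $g_t^0,g_t^1\in\mathbb R^2$, $t\le2\tau$, with the following properties. Extend both by any common continuation, and feed them to AdaBound as gradients. Let $\Delta_t=x_t^1-x_t^0$ be the difference of the iterates, and let $p_t=g_t^1-g_t^0$. Then:*

1. *Both gradients equal $\theta\mathbf 1$ for $t<\tau$, and are within $C/\tau$ of $\theta\mathbf 1$ for $\tau\le t\le2\tau$.*
2. *$p_\tau=-(\omega/n^2)\mathbf 1$, and $\langle p_t,\Delta_t\rangle\ge\|p_t\|^2/L'$ for $t\ne\tau$.*
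3. *$\|\Delta_t\|_\infty\le1.25r$ and $\Delta_{t,i_*}\ge0$ for all $t$, and $\Delta_{t,i_*}\ge0.9r$ for $t>2\tau$.*

*Proof.* **Construction.** Let $\theta_t=\alpha/\eta_u(t)$. A coordinate with $s_{t,i}\le\theta_t$ has learning rate $\eta_u(t)$. For $t\ge\tau$ we have $\theta_t=\theta-O(1/\tau)$.

Set $g_t^0=\theta\mathbf 1$ for $t<\tau$, so that $s^0_{\tau-1,i}=\theta-O(1/\tau)$. Some pairs $(t,i)$ will be *marked*. For $\tau\le t\le2\tau$, choose $g^0_{t,i}>0$ so that
$$s^0_{t,i}=\theta_t\ \text{ if $(t,i)$ is marked},\qquad s^0_{t,i}=\theta_t-\omega\ \text{ otherwise.}$$
This is possible because it requires
$$(g^0_{t,i})^2=\frac{(s^0_{t,i})^2-\beta_2(s^0_{t-1,i})^2}{1-\beta_2}=\theta^2+O(1/\tau).$$

The difference $p_t$ vanishes except at the times $t_l=\tau+lM$, where $M$ is a constant chosen below. Put $a_0=\omega/n^2$ and $p_\tau=-a_0\mathbf 1$. For $l\ge1$, let $i$ and $j$ index the larger and the smaller coordinate of $\Delta_{t_l}$, breaking ties arbitrarily. We will show that both are positive. Mark $(t_l,i)$ and set
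$$a_l=\min\{\lambda\Delta_{t_l,j},\ \omega/2\},\qquad p_{t_l,j}=-a_l,\qquad p_{t_l,i}=(1+5\lambda/L')\,a_l,$$
where $\lambda\le L'/5$ is a small constant. We stop marking and perturbing at the first $t_l$ with $\|\Delta_{t_l}\|_\infty\ge r$.

Property 1 holds because $\|p_t\|_\infty\le\omega$. Property 2 holds because
$$\langle p_{t_l},\Delta_{t_l}\rangle\ge\frac{5\lambda a_l\Delta_{t_l,j}}{L'}\ge\frac{5a_l^2}{L'}\ge\frac{\|p_{t_l}\|^2}{L'}.$$

**One stage.** We have $\|s_t^1-s_t^0\|_\infty\le\omega$. Therefore, for $\tau\le t\le2\tau$, all learning rates equal $\eta_u(t)$, except those of sequence 1 at marked pairs. Thus
$$\Delta_{t+1}=\Delta_t-\eta_u(t)(m_t^1-m_t^0)+\big(\eta_u(t)-\phi_t(s_t^1)\big)\odot m_t^1, \tag{6}$$
and the last term vanishes at unmarked pairs.

Let $\rho=\max\{\beta_1,\beta_2\}$. Fix a stage $l\ge1$, write $a=a_l$, and suppose that
$$\sum_{t<t_l}\rho^{t_l-t}\|p_t\|_\infty\le\delta a, \tag{7}$$
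where $\delta\le1/8$. For large $n$, all gradient entries up to time $2\tau$ lie in $[\theta/2,2\theta]$, and so do $s^0$ and $s^1$ at the marked pair. At that pair,
$$(s^1)^2-(s^0)^2=(1-\beta_2)\sum_{t\le t_l}\beta_2^{t_l-t}(g_{t,i}^0+g_{t,i}^1)\,p_{t,i}\ \in\ \big[(1-\beta_2)\theta a/2,\ 9\theta a\big].$$
The learning rate of sequence 1 is therefore below $\eta_u(t_l)$ by $\min\{w(t_l),\ \alpha/s^0-\alpha/s^1\}$. Since $w(t_l)\ge\omega\ge a$, this amount lies in $[ca,Ca]$. Also $m^1_{t_l,i}\in[(1-\beta_1)\theta/2,2\theta]$. So the last term of (6), at the marked pair, lies in $[\nu a,Ca]$ for a constant $\nu>0$.

Summed over $t_l\le t<t_{l+1}$, the middle term of (6) equals $-\eta_\circ p_{t_l}$ up to an error of at most $\bar\eta\delta a$ in each coordinate, by (7). Here
$$\eta_\circ=(1-\beta_1)\sum_{0\le q<M}\beta_1^q\,\eta_u(t_l+q)\in[(1-\beta_1)\alpha^*,\ \bar\eta].$$
At all times in the stage, each coordinate of $\Delta_t$ is within $C_1a$ of its value at $t_l$. The constants $\nu$ and $C_1$ do not depend on $\delta$, $\lambda$, $M$ or $C_0$.

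Put $c_1=\frac12\min\{\nu,(1-\beta_1)\alpha^*\}$ and $\delta=\min\{1/8,\ c_1/(4\bar\eta)\}$. Choose $\lambda\le L'/5$ so small that
$$5\lambda\bar\eta/L'\le c_1/2,\qquad C_1^2\lambda\le c_1/2,\qquad (C_1+c_1)\lambda\le1/2 .$$
The changes $d_i,d_j$ of the two coordinates over the stage then satisfy
$$d_j\ge c_1a,\qquad d_i+d_j\ge c_1a,\qquad|d_i|,|d_j|\le C_1a. \tag{8}$$
During the stage both coordinates stay at least $\Delta_{t_l,j}/2$. So they remain positive, and $a_{l+1}\ge a_l/2$.

Stage $0$ has no marked pair. In it the two coordinates are equal and non-decreasing, and they end between $(1-\beta_1)\alpha^*a_0$ and $\bar\eta a_0$. Hence the ratio $a_{l+1}/a_l$ is at least $c_2=\min\{1/2,\lambda(1-\beta_1)\alpha^*\}$ at stage $0$ and at every stage where (7) holds. Choose $M$ with $2\sum_{q\ge1}(\rho^M/c_2)^q\le\delta$. Then (7) holds at every stage, by induction.

**Growth.** Let $\pi_l=(\Delta_{t_l,1}\Delta_{t_l,2})^{1/2}$. Dropping the time index on $\Delta$ and using (8),
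$$\pi_{l+1}^2-\pi_l^2=(d_i+d_j)\Delta_j+d_j(\Delta_i-\Delta_j)+d_id_j\ \ge\ c_1a\Delta_i-C_1^2a^2\ \ge\ \frac{c_1}2a\Delta_i .$$
Since $a\Delta_i\ge\min\{\lambda\pi_l^2,\omega\pi_l/2\}$, there is a constant $c_3>0$ with
$$\pi_{l+1}\ge\pi_l+c_3\min\{\pi_l,\omega\}.$$
Starting from $\pi_1\ge c\omega/n^2$, the sequence reaches $\omega$ within $C\log n$ stages, and then gains at least $c_3\omega$ per stage. Set $r=c_3\omega\tau/(4M)$. If $C_0$ is large enough, the construction stops at some $t_l\le2\tau$.

Let $i_*$ index the larger coordinate at that time. Up to time $t_l$, both coordinates lie in $[0,r+C\omega]$. From then on $p_t=0$, so Lemma 1 gives $\|\Delta_{t+1}-\Delta_t\|\le C\omega\rho^{(t-t_l)/2}$ for any common continuation. The total later change is thus at most $C\omega$. Since $r/\omega\to\infty$, property 3 follows. ∎

We now return to Theorem 1. We first describe the runs that we want AdaBound to perform, and then build a loss that produces them.

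**Step 1: codewords and coordinates.** Examples are uniform on $Z=[2n]$. Let $k=48n$. There are vectors $c^A\in\{\pm1\}^k$, one for each $A\subseteq Z$, such that
$$\sum_jc_j^A=0,\qquad\langle c^A,c^{A'}\rangle\le k/2\quad\text{for }A\ne A'.$$
To obtain them, draw the first $24n$ signs uniformly and append their negatives. By Hoeffding's inequality a given pair fails with probability at most $e^{-3n}$, and there are fewer than $2^{4n}$ pairs.

Write $x=(y,\xi,u)$. The three blocks are:

- a clock $y\in\mathbb R^{k'}$, where $k'=C_2n$ for an integer constant $C_2$ chosen in Step 3;
- a record $\xi\in\mathbb R^{2n}$;
- amplifiers $u=(u^1,\dots,u^k)$, with each $u^j\in\mathbb R^2$.

Let $\bar y$ and $\bar u$ be the means of the entries of $y$ and $u$.

Let $H_{\kappa,Y}$ be the convex function with $H_{\kappa,Y}(0)=0$ and derivative $\kappa\,\mathrm{Clip}(\cdot,0,Y)$. Put $Y=12\theta\bar\eta\tau$, $\kappa=\theta/Y$ and $H=H_{\kappa,Y}$. Define
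$$\Phi(x)=k'H(Y+\bar y)+2kH(2Y+\bar u),\qquad f_z^{\rm in}(x)=H_{L',\omega}(\omega+\xi_z).$$
The function $\Phi$ is convex and $\kappa$-smooth, and $\kappa\le L'/4$ for large $n$.

**Step 2: the intended runs.** Call a batch sequence *covering* if $B_1\cup\dots\cup B_{\tau-1}=[n]$. For $C_0\ge3$, the probability that this fails is at most $n(1-b/n)^{\tau-1}\le1/n$.

Fix a sample and a covering sequence, and let $A$ be the set of values in the sample. Assign amplifier $j$ to sequence $1$ of Lemma 4 if $c_j^A=1$, and to sequence $0$ otherwise. The intended run is AdaBound with the gradients
$$\nabla\Phi(x_t)+\gamma_t+\frac1b\sum_{i\in B_t}\nabla f^{\rm in}_{z_i}(x_t).$$
The offset $\gamma_t$ is zero except in the following blocks:

- For $\tau\le t\le2\tau$, its block for an amplifier assigned to sequence $\iota$ is $g_t^\iota-\theta\mathbf 1$.
- For $t=\tau$, its record block is $\frac{L'}2\xi_\tau$.

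We collect some properties of these runs. We use the fact that a coordinate with $s_{t,i}\le2\theta$ has learning rate in $[\alpha^*/2,\bar\eta]$.

*(a) The amplifiers follow Lemma 4.* Clock and amplifier gradients lie in $[0,2\theta]$. These coordinates are therefore non-increasing, move by at most $2\theta\bar\eta$ per step, and are at least $-Y/2$ for $t\le3\tau$. During that period $H'(2Y+\bar u_t)=\theta$, so up to time $2\tau$ each amplifier receives its assigned sequence. Exactly half are assigned to each. By induction, $\bar u_t$ and $\bar y_t$ are the same in all intended runs, and both sequences receive a common continuation after time $2\tau$.

*(b) The clock advances and both means settle.* For $t\le3\tau$ the clock gradient is at least $\theta/2$, so $\bar y_t-\bar y_{t+1}\ge c$. Once $\bar y_t\le-Y$, the clock gradient vanishes and the momentum decays geometrically. The same holds for the amplifiers once $\bar u_t\le-2Y$. Hence $\bar y_t\ge-Y-C$ and $\bar u_t\ge-2Y-C$ for all $t$. Neither mean can converge to a value above its threshold, since its steps would then be bounded away from zero. Thus $\Phi(x_t)\to0$.

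*(c) The record identifies $A$.* If $z\notin A$, then $\xi_{\tau,z}=0$. If $z\in A$, the first batch containing $z$ gives $\xi_z$ a gradient of at least $L'\omega/n$. All its gradients before time $\tau$ are non-negative, so $\xi_{\tau,z}\le-c\omega/n$.

*(d) The record stays small.* The gradient of $\xi_z$ is always at most $L'\omega$, and it is non-positive when $\xi_z\le-\omega$. So $\xi_{t,z}\ge-C\omega$. The gradient can be negative only at time $\tau$, when its size is at most $C\omega$. So $\xi_{t,z}\le C\omega$.

**Step 3: one convex function for all intended runs.** To each iterate of each intended run, attach the triple
$$\big(x_t,\ \nabla\Phi(x_t)+\gamma_t,\ \Phi(x_t)+\mu_t\big),$$
where
$$\mu_\tau=\frac{L'}4\|\xi_\tau\|^2,\qquad \mu_t=\frac k2\Big\langle g_t^0-\theta\mathbf 1+\frac{p_t}2,\ \Delta_t\Big\rangle\quad(\tau<t\le2\tau),$$
and $\mu_t=0$ at other times. Add two more triples with $\gamma=0$ and $\mu=0$, at the points
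$$x^*=(-Y\mathbf 1,-\omega\mathbf 1,-2Y\mathbf 1),\qquad x^\circ=(-\tfrac{39}{40}Y\mathbf 1,-\omega\mathbf 1,-2Y\mathbf 1).$$
We give these two the time $\infty$. Since $r\le C$, Lemma 4 and (d) show that $\|\gamma\|_\infty\le C/\tau$ and $|\mu|\le Cn/\tau$ for every triple.

We verify (5) for two triples with times $t$ and $t'$. Write
$$D_\Phi=\Phi(x)-\Phi(x')-\langle\nabla\Phi(x'),x-x'\rangle\ \ge\ \frac{\|\nabla\Phi(x)-\nabla\Phi(x')\|^2}{2\kappa}. \tag{9}$$
The left side of (5) equals $D_\Phi+\mu-\mu'-\langle\gamma',x-x'\rangle$. There are four cases.

*Case 1: neither time lies in $[\tau,2\tau]$.* All offsets vanish, and (9) implies (5).

*Case 2: $t=t'\in(\tau,2\tau]$.* The means agree by (a), so $D_\Phi=0$ and the gradients of $\Phi$ agree. Also $\mu=\mu'$. Suppose the two codewords differ in $2q$ places. As both are balanced, there are $q$ differences in each direction. The left side of (5) is then $q\langle p_t,\Delta_t\rangle$, and the right side is $q\|p_t\|^2/L'$. Property 2 of Lemma 4 applies.

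*Case 3: $t=t'=\tau$.* The two points differ only in the record, so the left side is $\frac{L'}4\|\xi-\xi'\|^2$. The record contributes $\frac{L'}8\|\xi-\xi'\|^2$ to the right side. If $A=A'$, there is no other contribution. Otherwise the amplifiers contribute at most $k\omega^2/(L'n^4)$, while $\|\xi-\xi'\|^2\ge c\omega^2/n^2$ by (c). So (5) holds for large $n$.

*Case 4: $t\ne t'$, and at least one of them lies in $[\tau,2\tau]$.* Let $\ell=\min\{|t-t'|,\tau\}\ge1$. The entries of the two clock gradients differ by at least $c\kappa\ell$. This follows from (b) for two iterates, and directly from the definitions when one point is $x^*$ or $x^\circ$. Hence (9) gives
$$D_\Phi\ge ck'\ell^2/\tau .$$

Next, $\|u-u'\|_1\le Cn\ell$. For two iterates, changing the run at a fixed time costs at most $k\|\Delta_t\|_1\le Cn$. Changing the time within a run costs $2k|\bar u_t-\bar u_{t'}|\le Cn\ell$, because all amplifier coordinates are non-increasing. If one point is $x^*$ or $x^\circ$, then $\ell=\tau$, and $\|u\|_1,\|u'\|_1\le Cn\tau$.

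The offsets have no clock component. Together with (d), this gives
$$|\mu-\mu'|+|\langle\gamma',x-x'\rangle|+\frac{\|\gamma-\gamma'\|^2}{L'}\le\frac{Cn\ell}\tau,$$
where $C$ does not depend on $k'$. Choose $C_2$ so large that this is at most $D_\Phi/2$. By (9) and $\kappa\le L'/4$, the right side of (5) is at most $D_\Phi/2+\|\gamma-\gamma'\|^2/L'$. So (5) holds.

Lemma 3 now provides a convex, $L'$-smooth, $C\sqrt n$-Lipschitz function $h$ that interpolates all the triples. It does not depend on the sample. Since $h(x^*)=0$ and $\nabla h(x^*)=0$, it is non-negative.

**Step 4: the loss.** Define the unit-norm linear functionals $\Lambda_A(x)=k^{-1/2}\sum_jc_j^Au^j_{i_*}$ and the convex sets
$$K_z=\big\{x:\ \Lambda_{A'}(x)\le r\sqrt k/3\ \text{ for all }A'\subseteq Z\text{ with }z\notin A'\big\}.$$
The loss is
$$f(x,z)=h(x)+f_z^{\rm in}(x)+f_z^{\rm out}(x),\qquad f^{\rm out}_z(x)=H_{L',\,r\sqrt k}\big(\operatorname{dist}(x,K_z)\big).$$
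The last term is a Moreau envelope of $L'r\sqrt k\operatorname{dist}(\cdot,K_z)$, and is convex and $L'$-smooth. Thus $f(\cdot,z)$ is non-negative, convex, $L$-smooth and $C\sqrt n$-Lipschitz.

The codewords are balanced, so $\Lambda_A(x^*)=0$ for all $A$, and $f(x^*,z)=0$ for all $z$. Put $R=\|x^*\|=\Theta(\tau\sqrt n)$. For large $n$ we have $C\sqrt n\le LR$, so the problem belongs to $\mathcal P(L,R)$.

On an intended run with value set $A$, balance also gives
$$\Lambda_{A'}(x_t)=\frac{\langle c^{A'},c^A\rangle}{2\sqrt k}\,\Delta_{t,i_*}. \tag{10}$$
For $A'\ne A$ this is at most $\frac5{16}r\sqrt k<r\sqrt k/3$. Hence $x_t\in K_z$ for every $z\in A$, and $f_z^{\rm out}$ has zero value and zero gradient there. By induction on $t$, AdaBound on $f$ performs exactly the intended run whenever the batch sequence is covering.

**Step 5: the risk.** By (b) and (d), $\limsup_tF_S(x_t)\le C\omega^2$. For large $n$ this is at most $LR^2\omega^2/n$.

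Now let $x$ be a convex combination of the iterates. Suppose first that the times $t\le2\tau$ carry weight at least $1/10$. Then, by (a) and (b),
$$\bar y\ge-Y+Y/20-C\ge-\tfrac{39}{40}Y .$$
The gradient $\nabla h(x^\circ)$ is a positive multiple of $(\mathbf 1,0,0)$. Convexity therefore gives
$$F(x)\ge h(x)\ge h(x^\circ)\ge cn\tau\ge cnr^2 .$$

Otherwise the times $t>2\tau$ carry weight at least $9/10$. Then (10) and property 3 of Lemma 4 give $\Lambda_A(x)\ge0.405\,r\sqrt k$. So $\operatorname{dist}(x,K_z)\ge r\sqrt k/15$ for every $z\notin A$. At least half of $Z$ lies outside $A$, and again $F(x)\ge cnr^2$.

Since $nr^2=\Theta(R^2\omega^2)$, the proof is complete. ∎

## C Proof of Theorem 2 and Its Corollaries

Define
$$D_z(x)=f(x,z)-f(x^*,z)-\langle\nabla f(x^*,z),x-x^*\rangle,\qquad D_S=\frac1n\sum_iD_{z_i}.$$
These functions are non-negative, convex and $L$-smooth. Since $\nabla F(x^*)=0$, we have $\mathbb E_zD_z(x)=F(x)-F(x^*)$.

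For a run of Algorithm 1, write $g_t=\nabla D_S(x_t)+\zeta_t$. Given $S$ and the past, $\zeta_t$ has mean $\nabla F_S(x^*)$. Moreover,
$$\mathbb E\|\nabla F_S(x^*)\|^2\le L^2R^2/n,\qquad\mathbb E\|\zeta_t\|^2\le2L^2R^2/b .$$
We will use $T\le b$ and $T^2\le4n$ repeatedly.

**Lemma 5.** *Assume (2) and $\sum_t w(t)^2<\infty$. For any rules $\phi_t$, Algorithm 1 satisfies*
$$\sum_{t\le T}\mathbb ED_S(x_t)\le CR^2, \tag{11}$$
*and, for every integer $1\le q<T$,*
$$\sum_{q<t\le\min\{2q,T\}}\mathbb E\|m_t\|^2\le CR^2\Big(\frac1q+\frac qb\Big). \tag{12}$$

*Proof.* Apply Lemma 2 with $u_t=x_t-x^*$, $q_t=\nabla D_S(x_t)$, $r_t=\zeta_t$ and $D_t=D_S(x_t)$. The hypothesis on $q_t$ is the standard inequality for a smooth convex function minimized at $x^*$. The error $e_t=(\phi_t(s_t)-\alpha^*)\odot m_t$ satisfies $\|e_t\|\le w(t)\|m_t\|\le w(t)N_t$. Also,
$$2\alpha^*|\langle\nabla F_S(x^*),u_t\rangle|\le V_t^2/T+CT\|\nabla F_S(x^*)\|^2 .$$
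Taking expectations in (3) therefore gives
$$\mathbb EV_{t+1}^2\le(1+Cw(t)^2)\Big[\Big(1+\frac1T\Big)\mathbb EV_t^2+\frac{CR^2}T\Big]-2\alpha^*\mathbb ED_S(x_t).$$
The product of the factors $(1+Cw(t)^2)(1+1/T)$ over $t\le T$ is bounded. Dividing by the partial products and summing proves (11).

Since $\|g_t\|^2\le4LD_S(x_t)+2\|\zeta_t\|^2$, we also obtain
$$\sum_{t\le T}\mathbb E\|m_t\|^2\le\sum_{t\le T}\mathbb E\|g_t\|^2\le CR^2 .$$
This proves (12) when $q$ is at most a constant. It also shows that $\sum_{t\le T}\mathbb EJ_t\le CR^2$, where
$$J_t=D_S(x_t)+\frac{\alpha^*\hat\beta}2\|m_{t-1}\|^2,\qquad\hat\beta=\frac{\beta_1}{1-\beta_1}.$$

By smoothness,
$$D_S(x_{t+1})\le D_S(x_t)-\langle g_t-\zeta_t,\ \alpha^*m_t+e_t\rangle+\frac L2\|\alpha^*m_t+e_t\|^2 .$$
From $g_t=m_t+\hat\beta(m_t-m_{t-1})$ we get
$$\langle g_t,m_t\rangle=\|m_t\|^2+\frac{\hat\beta}2\big(\|m_t\|^2-\|m_{t-1}\|^2+\|m_t-m_{t-1}\|^2\big),$$
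$$|\langle g_t,e_t\rangle|\le\Big(w(t)+\frac{\hat\beta w(t)^2}{2\alpha^*}\Big)\|m_t\|^2+\frac{\alpha^*\hat\beta}2\|m_t-m_{t-1}\|^2 .$$
For $t$ beyond a constant, the coefficient of $\|m_t\|^2$ in the last line is at most $\alpha^*/8$. The term involving $\zeta_t$ is then at most $\frac{\alpha^*}4\|m_t\|^2+4\alpha^*\|\zeta_t\|^2$. By (2), the term involving $L$ is at most $\frac{\alpha^*}8\|m_t\|^2$. Thus
$$J_{t+1}\le J_t-\frac{\alpha^*}2\|m_t\|^2+4\alpha^*\|\zeta_t\|^2 .$$
Choose $t'\in(q/2,q]$ with $\mathbb EJ_{t'}\le CR^2/q$. Summing from $t'$ to $\min\{2q,T\}$ proves (12). ∎

**From stability to risk.** Let $\mathcal B$ denote the batch sequence. Let $\bar x^{(i)}$ be the output when $z_i$ is replaced by an independent copy and $\mathcal B$ is unchanged. Given $\mathcal B$, it is independent of $z_i$ and has the same law as $\bar x$. Smoothness and $\|\nabla D_z\|^2\le2LD_z$ give $D_z(x')\le2D_z(x)+L\|x-x'\|^2$. So, for any rules and every $i$,
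$$\mathbb E\big[F(\bar x)-F(x^*)\mid\mathcal B\big]\le\mathbb E\big[2D_{z_i}(\bar x)+L\|\bar x-\bar x^{(i)}\|^2\mid\mathcal B\big]. \tag{13}$$

The difference $u_t$ of these two runs satisfies the hypotheses of Lemma 2. Take $q_t$ to be the difference of the gradients of the original batch loss at the two iterates. Then co-coercivity allows $D_t=0$, and the Lipschitz condition gives
$$\|r_t\|\le\frac{2LR}b\,\mathbb 1[i\in B_t]. \tag{14}$$
The error $e_t$ is bounded by Lemma 1, applied to $\phi_t-\alpha^*$.

Let $n_i$ count the times $t\le T$ with $i\in B_t$. It is binomial, so
$$\frac{\mathbb En_i^2}{b^2}\le\frac T{nb}+\frac{T^2}{n^2}\le\frac5n. \tag{15}$$

**Proof of Theorem 2.** Let $y_t$ be the run that uses AdaBound's rule for $t\le t_0$ and the rule $\alpha^*$ afterwards, with the same sample and batches. In this proof $\bar y$ denotes the average of $y_1,\dots,y_T$. By (11) and convexity, $\mathbb ED_S(\bar y)\le CR^2/T$. We first show that
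$$\mathbb EF(\bar y)-F(x^*)\le CR^2e^{Ct_0b/n}/T. \tag{16}$$

Suppose that $b>n/2$. We may take $\sigma_t=C$ for $t\le t_0$ and $\sigma_t=0$ afterwards. Then (4) and (14) give $\|\bar y-\bar y^{(i)}\|\le Ce^{Ct_0}Rn_i/b$. Averaging (13) over $i$, and using (15) and $t_0\le2t_0b/n$, proves (16).

Suppose now that $b\le n/2$. Let $U$ be the set of indices missed by the first $t_0$ batches. For $i\in U$ the two runs agree up to the switch, so $e_t=0$ for all $t$. Hence $\|\bar y-\bar y^{(i)}\|\le CRn_i/b$. Let $X=\mathbb E[F(\bar y)-F(x^*)\mid\mathcal B]$. Summing (13) over $i\in U$ and using $D_{z_i}\ge0$ gives
$$\mathbb E\big[|U|X\big]\le2n\,\mathbb ED_S(\bar y)+CR^2\sum_i\frac{\mathbb En_i^2}{b^2}\le\frac{CnR^2}T .$$

Each index lies in $U$ with probability $\pi=(1-b/n)^{t_0}\ge e^{-2t_0b/n}$. These events are pairwise negatively correlated, because a batch misses two given indices with probability at most $(1-b/n)^2$. Chebyshev's inequality gives $\Pr(|U|<\pi n/2)\le4/(\pi n)$. Also $0\le X\le CR^2T$, since every step has length at most $\bar\eta LR$ and $F$ is $LR$-Lipschitz. Therefore
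$$\mathbb EX\le\frac2{\pi n}\cdot\frac{CnR^2}T+\frac{CR^2T}{\pi n}\le\frac{CR^2}{\pi T},$$
which proves (16).

It remains to compare AdaBound with the switched run. Apply (4) to $u_t=x_t-y_t$, with $r_t=0$, $\sigma_t=0$ and $a_t=w(t)\|m_t\|\,\mathbb 1[t>t_0]$. Here $m_t$ is the momentum of AdaBound. This gives
$$\|\bar x-\bar y\|\le C\sum_{t_0<t\le T}w(t)\|m_t\| .$$
Split the sum into the blocks $q<t\le\min\{2q,T\}$, where $q=2^jt_0<T$. By Cauchy–Schwarz, (12) and the monotonicity of $w$, the root mean square of one block is at most
$$CR\,w(q)\Big(1+\frac q{\sqrt b}\Big)\le CR\sum_{q/2<t\le q}w(t)\Big(\frac1t+\frac1{\sqrt b}\Big).$$
Minkowski's inequality now bounds $\mathbb E\|\bar x-\bar y\|^2$ by $CR^2$ times the squared sum in the theorem. Finally,
$$F(\bar x)-F(x^*)\le2\big(F(\bar y)-F(x^*)\big)+L\|\bar x-\bar y\|^2,$$
and (16) completes the proof. ∎

**Proof of Corollary 2.1.** In both ranges $T=\lceil\sqrt n\rceil$ for large $n$. Theorem 2 gives
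$$\mathcal E(n,b)\le C\Big(\frac{e^{Ct_0b/n}}{\sqrt n}+t_0^{-2p}+\frac{\log^2n}b\Big),$$
and the last term is $O(n^{-1/2})$.

In the second range, take $t_0=\lceil n/b\rceil$. Then $t_0b/n\le2$ and $t_0^{-2p}\le n^{-1/2}$.

In the first range, take $t_0=\lceil(\varepsilon/C)(n/b)\log n\rceil$. The first term is $O(n^{-1/2+\varepsilon})$. Since $(b/n)^{2p}\ge n^{-1/2+2\varepsilon}$, all three terms are $O\big((b/(n\log n))^{2p}\big)$. Theorem 1 gives the matching lower bound. ∎

**Proof of Corollary 2.2.** If $w$ decays exponentially, apply Theorem 2 with $b=n$ and $t_0=\lceil c\log n\rceil$, for a small $c$. Both terms are then polynomially small in $n$.

Conversely, suppose that $\mathcal E(n,n)=O(n^{-a})$. Theorem 1 gives $w(2\lceil C_0\log n\rceil)=O(n^{-a/2})$. As $w$ is non-increasing, it decays exponentially.

For the last claim, take a fixed $t_0$ so large that the sum in Theorem 2 vanishes. ∎

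## D Proof of Theorem 3

Consider two runs of AdaBlend that use the same batches, on samples that differ only in $z_i$. By Lemma 1, their difference satisfies the hypotheses of Lemma 2 with $\sigma_t=Cw(t)$ and $a_t=0$. Since $\sum_tw(t)^2<\infty$, (4) and (14) give
$$\|\bar x-\bar x^{(i)}\|\le CRn_i/b .$$
Average (13) over $i$ and take expectations. Using (11) and (15), we obtain
$$\mathbb EF(\bar x)-F(x^*)\le2\,\mathbb ED_S(\bar x)+\frac{CR^2}n\le\frac{CR^2}T\le CLR^2\Big(\frac1{\sqrt n}+\frac1b\Big).$$
This completes the proof. ∎
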